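\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lw}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{A short proof of the operation count of the reduced\\
AZ algorithm for wavelet extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on an irregular domain can be approximated with $N$ compactly
supported wavelets defined on a surrounding cube. Suppose that compactly
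supported duals are available and that $\Oh(N^{(d-1)/d})$ scaling functions meet
the boundary of the domain. Copp\'e and Huybrechs showed that their reduced AZ
algorithm for the discrete problem then takes $\Oh(N)$ operations in 1-D and
$\Oh(N^{3(d-1)/d})$ in $d$-D, $d>1$. We give a short proof. The row space of the
matrix to be inverted lies in an explicit subspace, with one dimension per
boundary scaling function, and it suffices to solve the normal equations there.
No sparsity analysis and no randomization are needed. The same proof covers the
continuous problem, with the integrals as input, and removes a logarithmic
factor from the known bound. Their bounds for a full direct solver follow from
an additional box count, if the resolution is comparable in all directions and
the boundary condition holds at every scale. All counts refer to exact
arithmetic, with unit cost for testing a support against the domain.
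\end{abstract}

\noindent\textbf{Keywords}\, wavelets, extension frames, AZ algorithm, least
squares, computational complexity

\medskip
\noindent\textbf{Mathematics Subject Classification (2010)}\, 65D15, 65T60, 65Y20

\section{Introduction}

Wavelet bases are simple to construct on a cube, and they come with a transform
of linear cost. One can use them on a domain $\Omega$ of general shape by placing
$\Omega$ inside the cube and fitting data on $\Omega$ only. The restricted
functions are redundant, so the resulting system $Ax\approx b$ is ill-conditioned
and has to be regularized \cite{frames}. With $N$ unknowns, a dense solver needs
on the order of $N^3$ operations.

The AZ algorithm \cite{az}, which grew out of fast methods for Fourier extension
\cite{fourier}, replaces $A$ by a matrix $B=A-AZ^*A$ of small rank. Copp\'e and
Huybrechs applied it to splines in \cite{splines} and to wavelets in \cite{CH}.
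The main result of the latter paper, \cite[Theorem 5.5]{CH}, bounds the cost of a
reduced form of the algorithm, for a continuous and a discrete problem and for
two types of solver. Its best bound is $\Oh(N)$ in 1-D and $\Oh(N^{3(d-1)/d})$ in
higher dimensions. It assumes that the number $\kappa$ of scaling functions
overlapping the boundary is $\Oh(N^{(d-1)/d})$.

The proof in \cite{CH} goes through a description of the non-zero pattern of $B$.
It imports a structure theorem for splines, identifies the non-zero rows,
analyzes the sparsity of the wavelet transform, and carries the pattern through
that transform \cite[Lemmas 2.2, 4.1, 5.1 and Theorems 5.2, 5.3]{CH}. The best
bounds then come from a randomized low-rank solver \cite{hmt}. We know of no
other proof.

We show that the low-rank bounds require none of this. The matrix $B$ annihilates
the coefficient vector of every scaling function that does not overlap the
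boundary. We may therefore look for the solution in a known space of dimension
$\kappa$. The system on that space is assembled with $\Oh(\kappa)$ fast products
and solved by elimination, for a total of
\[
  \Oh(N+\kappa N+\kappa^3)
\]
operations. The argument uses the wavelet transform only as an invertible matrix
with fast products. It is the same for both problems, and so it saves a factor
$\log N$ in the continuous case for $d>1$. Rows and columns have to be counted
only for the full direct solver, and we do that directly from the supports.

The ingredients have precedents. That interior and exterior basis functions give
zero columns was observed in \cite[Theorem 5.1]{splines} and reused in \cite{CH};
we reprove it in Lemma~\ref{lem:null}. Herremans and Huybrechs
\cite[Theorem 2]{enriched} dispense with the randomized solver for enriched
bases, where $B$ has a single small or narrow non-zero block. Assembling a
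boundary system by one fast operation per column is the idea of the capacitance
matrix method \cite{capacitance}. What we add is the use of the explicit row
space \eqref{eq:factor} in place of the pattern of $B$, and the count in
Lemma~\ref{lem:count}.

We collect standard facts on wavelets in \S\ref{s:wavelets} and set up the two
problems in \S\ref{s:problem}. The theorem is stated and proved in \S\ref{s:az},
without using any result of \cite{CH} or \cite{splines}. Two variants of the
solver are described in \S\ref{s:conclusion}.

\section{Wavelets}\label{s:wavelets}

Let $\Xi=[0,1]^d$ with opposite faces identified. Distances, boxes and boundaries
are taken in this periodic sense. A resolution is a vector $\bN=(N_1,\dots,N_d)$
with $N_i=2^{J_i}$, and $N=N_1\cdots N_d$. We use periodized tensor products of
compactly supported orthogonal or biorthogonal wavelets, such as the Daubechies
and CDF families \cite{daub,cdf}. The following textbook properties suffice
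\cite[Chapter 7]{mallat}.

\begin{enumerate}
\item[(W1)] The $N$ scaling functions $\phi_k$ and their duals $\tilde\phi_k$ are
biorthogonal in $L^2(\Xi)$. Both are supported within distance $\Oh(1/N_i)$, in
each direction $i$, of the point $(k_1/N_1,\dots,k_d/N_d)$. The closed supports
of the $\phi_k$ cover $\Xi$, because their sum is a non-zero constant.

\item[(W2)] The wavelets and their duals are
\[
  \psi_l=\sum_k W^{-1}(k,l)\,\phi_k,\qquad
  \tilde\psi_l=\sum_k \overline{W(l,k)}\,\tilde\phi_k ,
\]
where $W$ is the discrete wavelet transform. The matrices $W$, $W^{-1}$ and their
adjoints can be applied in $\Oh(N)$ operations.

\item[(W3)] Each wavelet has a level $\bj$ and a position $\bp$, with
$0\le j_i\le J_i$ and $0\le p_i<2^{j_i}$. At most $2^d$ wavelets share a pair
$(\bj,\bp)$. They and their duals are supported in the box
\[
  Q_{\bj\bp}=\{t\in\Xi : |t_i-p_i2^{-j_i}|\le a\,2^{-j_i},\ i=1,\dots,d\},
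\]
where $a$ is a constant.
\end{enumerate}

Property (W3) is needed only for the full direct solver.

\section{The approximation problem}\label{s:problem}

Let $\Omega\subset\Xi$ be compact, let $\Omega^c=\Xi\setminus\Omega$, and let $f$
be a function on $\Omega$. We recall the two AZ pairs $(A,Z)$ of \cite{CH}. Each
is based on a set $X\subset\Xi$ with a measure, and on duals $\theta_k$ of the
scaling functions. We write $\langle\cdot,\cdot\rangle_S$ for the inner product
over $S\cap X$.

\subsection{Continuous projection}

Here $X=\Xi$ with Lebesgue measure, and $\theta_k=\tilde\phi_k$. We set
\[
  A(k,l)=\langle\psi_l,\tilde\psi_k\rangle_\Omega,\qquad
  b(k)=\langle f,\tilde\psi_k\rangle_\Omega,\qquad Z=I.
\]
By (W2), $A=WGW^{-1}$ with $G(k,l)=\langle\phi_l,\tilde\phi_k\rangle_\Omega$. By
(W1), $G$ has $\Oh(1)$ non-zero entries per row and column.

\subsection{Discrete projection}

Here $X=\T$ is the cartesian grid with spacings $1/(q_iN_i)$, for fixed integers
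$q_i>1$, with counting measure. The $\theta_k$ are compact discrete duals: grid
functions that are localized as in (W1) and satisfy
$\langle\phi_l,\theta_k\rangle_\Xi=\delta_{kl}$. As in \cite{CH}, such duals are
part of the definition of the pair. Let $t_1,\dots,t_M$ be the grid points in
$\Omega$, so that $M=\Oh(N)$. With $\hat A(\mu,k)=\phi_k(t_\mu)$ and
$\hat Z(\mu,k)=\theta_k(t_\mu)$ we set\footnote{The definition of $Z$ in
\cite[\S5.1]{CH} is printed with $W^{-1}$ in place of $W^*$. The identities
derived from it there use $W^*$. The two agree for orthogonal wavelets.}
\[
  A=\hat AW^{-1},\qquad b(\mu)=f(t_\mu),\qquad Z=\hat ZW^*.
\]
Thus $A(\mu,l)=\psi_l(t_\mu)$. The matrices $\hat A$ and $\hat Z$ have $\Oh(1)$
non-zero entries per row and column.

\subsection{The boundary}

We call a function \emph{cut} if its support meets both $X\cap\Omega$ and
$X\cap\Omega^c$. Let $\K$ and $\Lw$ be the index sets of the cut scaling functions
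and the cut wavelets, and put
\[
  \kappa=\#\K,\qquad \rho=N^{(d-1)/d}.
\]
We write $\K_\bN$ for the set $\K$ of the continuous setting at resolution $\bN$.
A function that is cut in the discrete setting is also cut in the continuous one,
so $\K\subset\K_\bN$ in both.

\begin{assumption}\label{ass}
We have $\#\K_\bN=\Oh(N^{(d-1)/d})$, for the resolutions under consideration and
for the resolutions $(2^s,\dots,2^s)$, $s\ge0$. The resolutions under
consideration are balanced: $N/N_i=\Oh(\rho)$ for each $i$.
\end{assumption}

This is \cite[Assumption 1]{CH}, with the range of $\bN$ made explicit. Balance
is not listed there, but it follows from the bound on $\#\K_\bN$ for any domain
that has an interior point and stays away from the faces of the cube
(Remark~\ref{rem:balance}).

We count operations as in \cite{CH}. Arithmetic is exact, the vector $b$ and the
integrals in $G$ are given, and testing whether a basis function is cut costs
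$\Oh(1)$. A dense factorization of an $m\times n$ matrix costs $\Oh(mn^2)$.
Constants may depend on $d$, $\Omega$, the $q_i$, and the choice of wavelets and
duals.

\section{The AZ algorithm}\label{s:az}

In both settings we write
\[
  B=(I-AZ^*)A=A(I-Z^*A),\qquad c=(I-AZ^*)b.
\]
The factorizations in \S\ref{s:problem} show that $A$, $Z$, $B$ and their
adjoints can be applied in $\Oh(N)$ operations.

\subsection{The null space of $A-AZ^*A$}

\begin{lemma}\label{lem:null}
If $u=\sum_l x_l\psi_l$ is not cut, then $Bx=0$.
\end{lemma}

\begin{proof}
If $u$ vanishes on $X\cap\Omega$, then $Ax=0$. Otherwise $u$ vanishes on
$X\cap\Omega^c$. The definitions of $A$ and $Z$, and then biorthogonality, give
\[
  Z^*Ax=W\big(\langle u,\theta_k\rangle_\Omega\big)_k
       =W\big(\langle u,\theta_k\rangle_\Xi\big)_k=W(W^{-1}x)=x.\qedhere
\]
\end{proof}

Let $E$ and $F$ consist of the columns of the $N\times N$ identity matrix with
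indices in $\Lw$ and $\K$, respectively. The coefficient vectors of $\psi_l$ and
$\phi_k$ are $e_l$ and $We_k$. Hence the lemma gives $B=BEE^*$ and $BW=BWFF^*$.
We write the second identity as
\begin{equation}\label{eq:factor}
  B=CY^*,\qquad C=BWF,\qquad Y=(W^{-1})^*F.
\end{equation}
The matrix $Y$ has $\kappa$ linearly independent columns, and $Y$ and $Y^*$ can be
applied in $\Oh(N)$ operations.

\subsection{The reduced AZ algorithm}

\begin{algo}[{\cite[Algorithm 2]{CH}}]\label{alg}
Given $A$, $Z$, $b$ and $\epsilon\ge0$:
\begin{enumerate}
\item Find $\Lw$, and with it $E$.
\item Find the matrix $R$ that selects the non-zero rows of $BE$.
\item Solve $RBE\,x_1\approx Rc$.
\item Compute $x_2=Z^*(b-AEx_1)$.
\item Return $x=Ex_1+x_2$.
\end{enumerate}
\end{algo}

Step 3 is a least squares problem with regularization parameter $\epsilon$. Our
low-rank solver minimizes $\|RBEx_1-Rc\|^2+\epsilon^2\|x_1\|^2$, which includes
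plain least squares for $\epsilon=0$. The truncated SVD solution can be had at
the same cost, see \S\ref{s:conclusion}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, and with the conventions of \S\ref{s:problem},
Algorithm~\ref{alg} can be implemented with the following numbers of operations.
\begin{enumerate}
\item With a low-rank direct solver in step 3, for either pair: $\Oh(N)$ if $d=1$
and $\Oh(N^{3(d-1)/d})$ if $d>1$. The solver is deterministic, and only the bound
$\kappa=\Oh(\rho)$ is used.
\item With a full direct solver in step 3: $\Oh(N\log N)$ if $d=1$. If $d>1$, the
count is $\Oh(N^{3(d-1)/d}\log^3N)$ for the continuous pair and
$\Oh(N^{3(d-1)/d}\log^2N)$ for the discrete pair.
\end{enumerate}
\end{theorem}

These are the bounds of \cite[Theorem 5.5]{CH}, except that the low-rank bound
for the continuous pair and $d>1$ has an extra factor $\log N$ there.

\begin{proof}[Proof of part 1]
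The sets $\K$ and $\Lw$ are found in $\Oh(N)$ operations. The matrices $BE$, $B$
and $C$ have the same non-zero rows, since $B=BEE^*=CY^*$ and $Y^*$ has full row
rank. So $R$ is found by computing the $\kappa$ columns of $C$, in
$\Oh(\kappa N)$ operations. Steps 4 and 5 cost $\Oh(N)$.

The system of step 3 arises from $Bz\approx c$ by deleting zero rows and zero
columns. It is therefore solved by $x_1=E^*z$, where $z\in\C^N$ is any minimizer
of
\begin{equation}\label{eq:tikhonov}
  \|Bz-c\|^2+\epsilon^2\|z\|^2 .
\end{equation}
Projecting $z$ orthogonally onto the range of $Y$ does not increase $\|z\|$, and
by \eqref{eq:factor} it does not change $Bz$. We may thus take $z=Yy$, with $y$
any solution of the normal equations
\begin{equation}\label{eq:small}
  Y^*(B^*B+\epsilon^2I)\,Y\,y=Y^*B^*c .
\end{equation}
This is a consistent system of size $\kappa\times\kappa$. Each of its columns, and
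its right hand side, is computed in $\Oh(N)$ operations. Gaussian elimination
with complete pivoting solves it in $\Oh(\kappa^3)$.

The total is $\Oh(N+\kappa N+\kappa^3)=\Oh(\rho N+\rho^3)$. For $d=1$ we have
$\rho=1$, and for $d>1$ we have $N\le\rho^2$.
\end{proof}

The regularization in \eqref{eq:tikhonov} acts on the wavelet coefficients, as it
does in \cite{CH}. Solving a spline problem and transforming the result would
regularize the scaling coefficients instead.

\subsection{The size of the reduced matrix}

A full direct solver forms the matrix $RBE$, so we now need its dimensions. Both
are controlled by one count.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ass}, the number of primal or dual wavelets whose support
meets both $\Omega$ and $\Omega^c$ is $\Oh(\rho\log N)$.
\end{lemma}

\begin{proof}
A point of $\partial\Omega$ belongs to $\Omega$ and is the limit of a sequence in
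$\Omega^c$. By (W1), the closed support of some $\phi_k$ contains a subsequence,
and hence the point itself. So, at every resolution,
\begin{equation}\label{eq:cover}
  \partial\Omega\subset\bigcup_{k\in\K_\bN}\operatorname{supp}\phi_k .
\end{equation}
Taking the resolution $(2^s,\dots,2^s)$ shows that $\partial\Omega$ is covered by
$\Oh(2^{s(d-1)})$ cubes of side $\Oh(2^{-s})$.

Boxes are connected, so it suffices by (W3) to count the boxes $Q_{\bj\bp}$ that
meet $\partial\Omega$. Fix $\bj$ and let $s=\min_i j_i$. Each of the cubes above
meets $\Oh(\prod_i2^{j_i-s})$ boxes of level $\bj$. This level therefore
contributes $\Oh(2^{j_1+\dots+j_d-s})$ boxes. Summing over the levels gives
\[
  \sum_{\bj}2^{j_1+\dots+j_d-\min_ij_i}
  \le\sum_{i=1}^d\sum_{\bj}\prod_{i'\ne i}2^{j_{i'}}
  \le 2^{d-1}\sum_{i=1}^d(J_i+1)\frac N{N_i}=\Oh(\rho\log N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
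Let $RBE$ have size $m\times n$. By Lemma~\ref{lem:count},
$n=\#\Lw=\Oh(\rho\log N)$.

In the continuous setting $B^*=A^*-(A^*)^2$, and $A^*$ is the matrix $A$ with
primal and dual wavelets interchanged. Lemma~\ref{lem:null}, applied to that
pair, shows that row $k$ of $B$ vanishes unless $\tilde\psi_k$ is cut. Hence
$m=\Oh(\rho\log N)$ by Lemma~\ref{lem:count}.

In the discrete setting $C=(I-\hat A\hat Z^*)\hat AF$. Each factor has $\Oh(1)$
non-zero entries per column, and therefore so does $C$. Since $C$ has $\kappa$
columns, $m=\Oh(\kappa)=\Oh(\rho)$.

Steps 1, 2, 4 and 5 cost $\Oh(\rho N)$, as before. Forming $RBE$ column by column
and factoring it costs $\Oh(nN+mn^2)$. For $d=1$ this is $\Oh(N\log N)$. For
$d>1$ we use $N\le\rho^2$ again, and obtain $\Oh(\rho^3\log^3N)$ and
$\Oh(\rho^3\log^2N)$ in the two settings.
\end{proof}

\begin{remark}
The randomized solver of \cite{CH} is charged $\Oh(rN+mr^2)$ operations there,
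with $r$ the rank of $B$. Since $r\le\kappa$ by \eqref{eq:factor}, our bounds on
$m$ also reproduce the stated counts for that particular solver.
\end{remark}

\begin{remark}
The count for the primal wavelets is stated in \cite[Lemma 4.1]{CH}. The argument
given there identifies $\prod_iJ_i$ with $\log_2N=\sum_iJ_i$. The sparsity of the
tensor product transform by itself only yields $\Oh(\rho\log^dN)$.
Lemma~\ref{lem:count} confirms the bound with a single logarithm.
\end{remark}

\begin{remark}\label{rem:balance}
Suppose that $\Omega$ contains an open cube and does not touch the faces of
$\Xi$. Every line through that cube parallel to axis $i$ meets $\partial\Omega$.
The projection of a single $\operatorname{supp}\phi_k$ along this axis has volume
$\Oh(N_i/N)$, so \eqref{eq:cover} implies $N/N_i=\Oh(\#\K_\bN)$. For such domains
the first half of Assumption~\ref{ass} implies the second.
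\end{remark}

\section{Concluding remarks}\label{s:conclusion}

The low-rank bounds of \cite{CH} are a consequence of the factorization
\eqref{eq:factor} and of fast products alone. The number of non-zero entries of
$B$, which is studied in \cite{CH} for use with sparse solvers, plays no role and
we have not considered it. We end with two variants, neither of which is needed
for Theorem~\ref{thm:main}.

First, the normal equations \eqref{eq:small} give the shortest proof, but they
square the condition number. They can be avoided at the same cost. We have
$C=UC_0$, where $C_0$ is of size $\Oh(\kappa)\times\kappa$. In the discrete
setting take $U=R^*$. In the continuous setting $C=W(G-G^2)F$, and $(G-G^2)F$ has
$\Oh(\kappa)$ non-zero rows, so $U$ can be taken as the corresponding columns of
$W$. The matrix $C_0$ and the Cholesky factorizations $U^*U=T_1^*T_1$ and
$Y^*Y=T_2^*T_2$ are computed in $\Oh(\kappa N+\kappa^3)$ operations. Then
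\[
  B=(UT_1^{-1})\,(T_1C_0T_2^*)\,(YT_2^{-1})^* .
\]
As in the Cholesky QR method, the outer factors have orthonormal columns. They
need only be applied to vectors, at a cost of $\Oh(N+\kappa^2)$ each. An SVD of
the small middle factor thus yields the truncated SVD solution of step 3 in
$\Oh(N+\kappa N+\kappa^3)$ operations.

Second, one may give up the direct solver. The range of $B^*$ has dimension at
most $\kappa$ and contains $B^*c$. It is invariant under $B^*B+\epsilon^2I$, which
is positive definite on it. The conjugate gradient method \cite{cg}, started at
zero, therefore reaches a minimizer of \eqref{eq:tikhonov} in at most $\kappa$
steps. If $\kappa=\Oh(\rho)$ this takes $\Oh(N^{2-1/d})$ operations, which is
fewer than in Theorem~\ref{thm:main} for $d\ge3$. Finite termination relies on
exact arithmetic, and we make no claim about any of these solvers in the presence
of rounding errors.

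\end{document}
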